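# A POPULATION-HESSIAN APPROACH TO FRACTIONAL BEST SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection with an information criterion can be solved by a Newton method whose subproblems are mixed-integer quadratic problems with Hessian $X'X$. This matrix is dense and unstructured, even when the regressors are drawn from a covariance matrix for which such problems are easy. We ask whether the subproblems can use the covariance matrix instead and still lead to the optimum of the sample problem, and we determine the price. With $n$ Gaussian observations of $p$ regressors and a criterion such as AIC, $e^{O(1+p^2/n)}\ln^2(2/\eta)$ subproblems reach relative gap $\eta$. This holds for every covariance matrix, every true coefficient vector, and all side constraints that the true vector satisfies. A matching lower bound in the exponent shows that, for general feasible regions, polynomially many subproblems suffice exactly when $p=O(\sqrt{n\ln n})$. As an application, we obtain exact polynomial-time algorithms for autocorrelated designs.

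## 1. Introduction

Consider the linear model

$$y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$

where $X\in\mathbb R^{n\times p}$ is the design matrix, and $\beta^0\in\mathbb R^p$ and $\sigma>0$ are unknown. We assume throughout that $p\le n/2$. Gómez and Prokopyev (2021) write the choice of regressors by an information criterion as the fractional problem

$$\min_{z\in\{0,1\}^p,\ \beta\in\mathbb R^p}\ \frac{\|y-X\beta\|^2}{g(1'z)}\quad\text{subject to }\beta_i(1-z_i)=0,\ i=1,\dots,p. \tag{1}$$

They solve it by the Newton method of Dinkelbach (1967). Each iteration is a mixed-integer quadratic optimization (MIQO) problem with objective $\|y-X\beta\|^2-tg(1'z)$, and $p+1$ exact iterations suffice. Kılınç-Karzan et al. (2020) give a conic alternative. Both approaches rely on branch-and-bound.

**Criteria.** We normalize $g(0)=1$. The mean squared error (MSE) then corresponds to $g(j)=1-j/n$, AIC to $g(j)=e^{-2j/n}$, AICc to $g(j)=e^{-2j/(n-j-1)}$, and BIC to $g(j)=n^{-j/n}$.

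**Population and sample.** In the synthetic experiments of Gómez and Prokopyev, the rows of $X$ are drawn from $\mathcal N(0,\Sigma)$ with $\Sigma_{ij}=\rho^{|i-j|}$, and most runs reach the time limit. Yet a subproblem with Hessian $n\Sigma$ is a shortest path problem (Das and Kempe 2008, Lee et al. 2024). Only the sampling error $X'X-n\Sigma$ prevents the use of that algorithm. This suggests a question:

*Can the Newton method use $n\Sigma$ as its Hessian and still find the optimum of the sample problem? If so, how many subproblems does it need?*

Consistency of $X'X/n$ does not settle the matter. The problem is non-convex, its optimum need not have the true support, and distant solutions can have almost the same value.

**Contributions and outline.** We show that the answer is positive, and that the number of subproblems is governed by $p^2/n$.

- For MSE, AIC and AICc, $e^{O(1+p^2/n)}\ln^2(2/\eta)$ subproblems give gap $\eta$ (Proposition 1). There is no condition on the correlations or the signal strength, and side constraints are allowed.
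- For an arbitrary fixed design, any Hessian with relative spectral error $\theta$ can be used, with $\theta p$ in place of $p^2/n$ (also Proposition 1).
- A method that handles general feasible regions needs $e^{\Omega(p^2/n)}$ subproblems once $p\ge C\sqrt{n\ln n}$ (Proposition 2).
- For autocorrelated designs, (1) is solved exactly in polynomial time if $p=O(\sqrt{n\ln n})$. For BIC with a sparse true model, $p$ can be almost $n/\ln n$ (Corollary 1).

Section 2 sets up the problem and discusses related results. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bound, Section 5 treats autocorrelated designs, and Section 6 concludes.

## 2. Formulations

### 2.1. Fractional formulation with side constraints

Let $\mathcal F\subseteq\mathbb R^p\times(0,1]$ be a deterministic closed set. We study

$$t^*=\min_{(\beta,s)\in\mathcal F}h(\beta,s),\qquad h(\beta,s)=\frac{\|y-X\beta\|^2}{s}. \tag{2}$$

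Problem (1) is the case $s=g(1'z)$, with $z$ projected out. Bounds on $\beta$, logical conditions on $z$ and cardinality constraints can all be included in $\mathcal F$. A feasible point has *gap* $\eta$ if $h\le(1+\eta)t^*$.

We consider two models, each with a reference matrix $Q\succ0$.

**Fixed design:** $X$ is deterministic of rank $p$, and $Q=X'X$.

**Gaussian design:** the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\epsilon$, and $Q=n\Sigma$.

For a set $T$ of vectors, let $\|v\|_T=\sup_{x\in T}|v'x|$ and $\operatorname{rad}(T)=\sup_{x\in T}\|x\|$. Its *width* is $w(T)=\mathbb E\|\xi\|_T$, where $\xi$ always denotes a standard Gaussian vector. Let $\mathcal U$ be the set of unit vectors parallel to some nonzero $Q^{1/2}(\beta-\tilde\beta)$, where each of $\beta,\tilde\beta$ is feasible or equal to $\beta^0$.

**Assumption 1.** The number $d\ge1$ satisfies:

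1. $s\ge1-d/n$ on $\mathcal F$;
2. some feasible $\beta$ has $(\beta-\beta^0)'Q(\beta-\beta^0)\le d\sigma^2$;
3. $w(\mathcal U)\le\sqrt d$.

Item 2 holds if $\beta^0$ is feasible, and item 3 holds if $d\ge p$. Thus for MSE, AIC and AICc, with $n\ge10$ and any side constraints satisfied by $\beta^0$, we can take $d=5p$. If $\beta^0$ and all feasible vectors have at most $k$ nonzeros, then $\mathcal U$ lies in at most $p^{2k}$ subspaces of dimension at most $2k$. In that case item 3 holds with $d=O(k\ln(ep))$.

### 2.2. Subproblems

Fix a matrix $H\succ0$. For $b\in\mathbb R^p$ and $t\ge0$, the routine $\mathtt{solve}(b,t)$ returns an optimal solution of

$$\min_{(\beta,s)\in\mathcal F}\ \beta'H\beta-2b'\beta-ts. \tag{3}$$

With $H=X'X$ and $b=X'y$, this is the subproblem of Gómez and Prokopyev. We are interested in matrices $H$ for which (3) is easy.

### 2.3. Comparison with existing results

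*Structured Hessians.* Polynomial algorithms are known for sparse designs (Del Pia et al. 2020), factorizable matrices (Lee et al. 2024) and trees (Bhathena et al. 2024). Recent work covers bounded treewidth under growth and margin conditions (Bhathena et al. 2026), and banded matrices under a probabilistic model (Fattahi and Gómez 2026). These results require structure in the Hessian of the problem being solved. Das and Kempe (2008) allow perturbations of a structured matrix, but obtain an approximation whose quality depends on the perturbation. We require structure only in $H$, and the gap can be made arbitrarily small.

*Inexact Hessians.* For convex feasible regions, the iterative Hessian sketch of Pilanci and Wainwright (2016) converges to the optimum using exact gradients and an approximate Hessian. Our step has the same form. With $H$ a multiple of $I$, it is also the step of the discrete first-order method of Bertsimas et al. (2016). For non-convex regions, the known guarantees for such steps concern stationary points, or estimation of $\beta^0$ up to the noise level (Oymak et al. 2018). Zhu et al. (2020) recover the true support under a minimum-signal condition. These guarantees do not give the global optimum of (2) for general $\beta^0$.

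*Proof techniques.* Lemma 2 is a uniform counterpart of the winner-gap bounds of Beier and Vöcking (2006). Lemma 3 transfers estimates from a fixed solution to the optimal one through a first-moment count, in the spirit of Achlioptas and Coja-Oghlan (2008). Perturbing and then thinning a list of solutions is reminiscent of lattice sieving (Ajtai et al. 2001).

## 3. Parametric approach with an inexact Hessian

Algorithm 1 changes the Newton method in three ways. It uses the Hessian $H$, it adds noise to the gradient, and it keeps a list of well-separated incumbents. The constants $C_0$ (large) and $\alpha$ (small) depend only on the allowed failure probability $\delta$.

---

**Algorithm 1** Newton method for (2) with Hessian $H$.

**Input:** $y,X,H$; parameters $\theta,d,\delta$; gap $\eta\in(0,1)$.

1. Compute the least squares estimate $\hat\beta$. Set $\Gamma\leftarrow C_0\|y-X\hat\beta\|^2$ and $\mathcal L\leftarrow\{\mathtt{solve}(H\hat\beta,0)\}$.
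2. Set $J\leftarrow\lceil\log_{16}(2C_0/\eta)\rceil$ and $N\leftarrow\lceil2e^{5\theta d/\alpha^2}\ln(2J/\delta)\rceil$.
3. **Repeat** $J$ times:
   - (a) For each $(\bar\beta,\bar s)\in\mathcal L$, use independent vectors $\xi$ to generate $N$ candidates
   $$\mathtt{solve}\Big(H\bar\beta+X'(y-X\bar\beta)+\alpha\sqrt{\Gamma/d}\,H^{1/2}\xi,\ \ h(\bar\beta,\bar s)\Big).$$
   - (b) Discard the candidates whose value $h$ exceeds the best candidate's by more than $\Gamma/100$.
   - (c) Replace $\mathcal L$ by an inclusion-wise maximal set of remaining candidates in which every pair satisfies $\theta(\beta-\tilde\beta)'H(\beta-\tilde\beta)>\Gamma/100$.
   - (d) Set $\Gamma\leftarrow\Gamma/16$.
4. **Return** the best point of $\mathcal L$.

---

**Proposition 1.** *For every $\delta\in(0,1)$ there are positive constants $c,C,K,C_0,\alpha$ with the following property. Suppose that Assumption 1 holds, that $m:=d+\sqrt n\le cn$, and that*

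$$(1+2\theta)Q\preceq H\preceq(1+3\theta)Q,\qquad 0<\theta\le1.$$

*For a Gaussian design, suppose also that $\theta\ge Km/n$. Then, with probability at least $1-\delta$, Algorithm 1 returns a solution with gap $\eta$ after at most*

$$Ce^{C\theta d}\ln^2(2/\eta)$$

*calls to $\mathtt{solve}$. In particular, for a Gaussian design, $\theta=Km/n$ and $H=(1+2\theta)n\Sigma$ give $e^{O(1+d^2/n)}\ln^2(2/\eta)$ calls.*

The relative spectral distance between $X'X$ and $n\Sigma$ has order $\sqrt{p/n}$. For $d=5p$, the fixed-design bound would therefore give the exponent $p^{3/2}/\sqrt n$. The smaller exponent $p^2/n$ arises because the sampling error is not aligned with the near-optimal solutions. The rest of this section proves the proposition.

### 3.1. Preliminaries

A statement holds *with high probability* if, for every $\delta>0$, it holds with probability at least $1-\delta$ for suitable constants depending only on $\delta$. The value of $C$ may change between occurrences. The constant $c$ in $m\le cn$ is chosen last, so $m/n$ is as small as needed and $n$ is large.

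We use the following standard facts; see Vershynin (2018) for (G1)–(G3).

- **(G1)** For a centered Gaussian vector $\zeta$, $\mathbb E\|\zeta\|_T$ is monotone in its covariance matrix.
- **(G2)** $\operatorname{rad}(T)\le2w(T)$. By Gaussian concentration, $\mathbb P(\|\xi\|_T\le x)\ge1/2$ implies $w(T)\le Cx$.
- **(G3)** (Sudakov) If the points of $T$ have pairwise distances at least $x$, then $\ln|T|\le Cw(T)^2/x^2$.
- **(G4)** If $\mathcal B=-\mathcal B$, then $\mathbb P(\xi+v\in\mathcal B)=e^{-\|v\|^2/2}\,\mathbb E[1_{\mathcal B}(\xi)\cosh(v'\xi)]\ge e^{-\|v\|^2/2}\,\mathbb P(\xi\in\mathcal B)$.
- **(G5)** (Liaw et al. 2017, Theorem 1.4) If $Z$ has $n-1$ rows and i.i.d. standard Gaussian entries, and $T$ is bounded, then with probability at least $1-e^{-x^2}$,
$$\sup_{v\in T}\big|\|Zv\|-\sqrt{n-1}\,\|v\|\big|\le C\big(w(T)+x\operatorname{rad}(T)\big).$$

We change coordinates to $u=Q^{1/2}(\beta-\beta^0)/\sigma$ and divide all objective values, and $\Gamma$, by $\sigma^2$. Let

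$$A=XQ^{-1/2},\quad G=A'A,\quad E=G-I,\quad q(u)=\|\epsilon-Au\|^2,\quad a(u)=A'(\epsilon-Au),$$

and let $R=\min_{u\in\mathbb R^p}q(u)$. For a fixed design $E=0$. For a Gaussian design $A$ has i.i.d. $\mathcal N(0,1/n)$ entries.

Let $(u^*,s^*)$ be optimal and $a^*=a(u^*)$. For a feasible $(u,s)$, write $\Delta=u-u^*$ and define its *excess*

$$D=q(u)-t^*s=\Delta'G\Delta-2\Delta'a^*-t^*(s-s^*)\ \ge0. \tag{4}$$

Call a tuple $(u,s,q,a)$ with $(u,s)\in\mathcal F$ *regular* if

$$\|u\|+\|a\|_{\mathcal U}\le C\sqrt d,\qquad |q-n|+|q/s-n|+\big|\|a\|^2-p\big|\le Cm.$$

**Lemma 1.** *With high probability, $I/16\preceq G\preceq4I$, $R\ge n/4$,*

$$\big|\|\epsilon\|^2-n\big|\le C\sqrt n,\qquad \|A'\epsilon\|_{\mathcal U}\le C\sqrt d, \tag{5}$$

*and the optimal tuple $(u^*,s^*,q(u^*),a^*)$ is regular.*

*Proof.* The bounds on $G$ are the usual singular value estimates for $p\le n/2$. We have $R\sim\chi^2_{n-p}$ and $\|\epsilon\|^2\sim\chi^2_n$. Given $A$, the vectors $A'\epsilon$ and $GA'\epsilon$ have covariances $G$ and $G^3$. By (G1) and Markov's inequality, both have $\|\cdot\|_{\mathcal U}\le C\sqrt d$. Moreover, $\|A'\epsilon\|^2$ is $\chi^2_p$ for a fixed design, and $\|\epsilon\|^2/n$ times an independent $\chi^2_p$ for a Gaussian design. Hence $\big|\|A'\epsilon\|^2-p\big|\le C\sqrt n$.

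For feasible $u$, (5) gives $|q(u)-\|\epsilon\|^2-u'Gu|\le C\sqrt d\,\|u\|$. Items 1 and 2 of Assumption 1 then give $t^*\le\|\epsilon\|^2+Cd$. Since $D\ge q(u)-t^*$, there is a constant $C_1$ such that

$$\|u\|\ge C_1\sqrt d\quad\Longrightarrow\quad D\ge\|u\|^2/32. \tag{6}$$

Thus $\|u^*\|<C_1\sqrt d$, and the bounds on $q(u^*)$ and $t^*$ follow. The remaining bounds follow by expanding $a^*=A'\epsilon-Gu^*$. $\square$

### 3.2. Near-optimal solutions

For a function $\psi\ge0$ on $\mathcal F$, let

$$T_\psi=\{\Delta/\varrho:\ (u,s)\in\mathcal F,\ \varrho>0,\ \varrho^2\ge\psi(u,s)\}.$$

For unconstrained least squares, $T_D$ is an ellipsoid with width of order $\sqrt p$. For a non-convex problem, $T_D$ can contain long vectors. Nevertheless, the noise keeps its width equally small.

**Lemma 2.** *With high probability, $w(T_D)\le C\sqrt d$. In particular, $\|\Delta\|^2\le CdD$ on $\mathcal F$, and the optimum is unique.*

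*Proof.* Condition on a matrix $A$ with $I/16\preceq G\preceq4I$. Let $\tilde\epsilon$ be an independent copy of $\epsilon$, and let $\epsilon_\varphi=\epsilon\cos\varphi+\tilde\epsilon\sin\varphi$. Let $\Omega$ be the event that every $\epsilon_\varphi$ satisfies (5). It has high probability, because it follows from (5) for $\epsilon$ and $\tilde\epsilon$ together with $|\epsilon'\tilde\epsilon|\le C\sqrt n$, with smaller constants. Take $C_1$ in (6) to match the constant in $\Omega$, and let $\mathcal F_0=\{(u,s)\in\mathcal F:\|u\|\le C_1\sqrt d\}$.

To each point of $\mathcal F_0$ associate the function $\ell(\varphi)=\|\epsilon_\varphi-Au\|^2/s-\|\epsilon_\varphi\|^2$. Its second derivative is

$$\ddot\ell(\varphi)=2(1/s-1)\big(\|\epsilon_{\varphi+\pi/2}\|^2-\|\epsilon_\varphi\|^2\big)+2\epsilon_\varphi'Au/s.$$

On $\Omega$ we therefore have $|\ddot\ell|\le L:=Cd$. Let $f$ be the pointwise minimum of these functions. It is periodic, and $L\varphi^2/2-f$ is convex. The second derivative of this convex function is a nonnegative periodic measure $\nu$, with mass $2\pi L$ per period.

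By the Hardy–Littlewood maximal inequality, the fraction of angles $\varphi$ for which $\sup_{x>0}\nu([\varphi-x,\varphi+x])/x>\Lambda L$ is $O(1/\Lambda)$. Rotating the pair $(\epsilon,\tilde\epsilon)$ preserves its law, preserves $\Omega$, and translates $\nu$. Hence, with high probability, $\Omega$ holds and $\nu([-x,x])\le Cdx$ for all $x>0$. Then $f$ is differentiable at $0$, and

$$f(x)\ge f(0)+\dot f(0)x-Cdx^2\qquad\text{for all }x\in\mathbb R.$$

The function $\ell_*$ of the optimum touches $f$ from above at $0$, so $\dot\ell_*(0)=\dot f(0)$. Every $\ell$ satisfies $f(x)\le\ell(0)+\dot\ell(0)x+Lx^2/2$. Comparing the two bounds for all $x$ gives

$$\big(\dot\ell(0)-\dot\ell_*(0)\big)^2\le Cd\,\big(\ell(0)-\ell_*(0)\big)=CdD/s.$$

Let $r^*=\epsilon-Au^*$ and $\gamma=1-s/s^*$. Then $\dot\ell(0)-\dot\ell_*(0)=-(2/s)\,\tilde\epsilon'(A\Delta-\gamma r^*)$. Thus $\|\tilde\epsilon\|_T\le C\sqrt d$, where

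$$T=\{(A\Delta-\gamma r^*)/\varrho:\ (u,s)\in\mathcal F_0,\ \varrho>0,\ \varrho^2\ge D\}.$$

The set $T$ does not depend on $\tilde\epsilon$. By Fubini's theorem and Markov's inequality, with high probability over $\epsilon$ the last bound has conditional probability at least $1/2$. By (G2), both $w(T)$ and $\operatorname{rad}(T)$ are at most $C\sqrt d$.

The component of $r^*$ orthogonal to the range of $A$ has squared norm $R\ge n/4$, while $\|r^*\|^2\le2n$. Hence the vectors $\gamma r^*/\varrho$, which lie on one line, have norm at most $3\operatorname{rad}(T)$. It follows that the vectors $A\Delta/\varrho$ form a set of width at most $C\sqrt d$. By (G1) and $G\succeq I/16$, so do the vectors $\Delta/\varrho$.

Outside $\mathcal F_0$, (6) gives $\|\Delta\|^2\le4\|u\|^2\le128D$. These points contribute at most $\sqrt{128}\,w(\mathcal U)$ to the width. The last claims of the lemma follow from (G2). $\square$

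### 3.3. Sampling error

Define the potential

$$V=D-\Delta'E\Delta+2\theta\|\Delta\|^2.$$

The next lemma says that $E$ is small on the directions that matter.

**Lemma 3.** *Let $\omega=1/200$. If $K$ is large enough, then with high probability all feasible $(u,s)$ and $(\tilde u,\tilde s)$ satisfy*

$$V\ge\theta\|\Delta\|^2,\qquad |\Delta'E\tilde\Delta|\le\omega\sqrt{V\tilde V}. \tag{7}$$

*Proof.* The claim is trivial for a fixed design. For a Gaussian design it suffices to treat $\theta=Km/n$, since both inequalities persist when $\theta$ increases. In Steps 1–4 we assume that $\mathcal F$ is finite. No constant depends on its size.

*Step 1: the law of the data at a fixed point.* Fix $u$, and write $q=q(u)$ and $a=a(u)$. The residual $r=\epsilon-Au$ has law $\mathcal N(0,\tau^2I)$, where $\tau^2=1+\|u\|^2/n$. Regressing $A$ on $r$ gives

$$A=-\frac{ru'}{n\tau^2}+\tilde AM^{1/2},\qquad M=(I+uu'/n)^{-1},$$

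where $\tilde A$ has the law of $A$ and is independent of $r$. Hence $q/\tau^2\sim\chi^2_n$, and given $q$ we have $a\sim\mathcal N(-qu/(n\tau^2),\,qM/n)$. Splitting $A$ along $r$ and its orthogonal complement gives

$$G=\frac{aa'}{q}+\frac1nM^{1/2}Z'ZM^{1/2}, \tag{8}$$

where $Z$ is an $(n-1)\times p$ standard Gaussian matrix independent of $(q,a)$. Let $\chi$ be the $\chi^2_n$ density and $v=q/n$. Multiplying the two densities shows that $(q,a)$ has density

$$f_u(q,a)=\chi(q)\,\tau^{-(n-1)}(2\pi v)^{-p/2}\exp\Big(-\frac{\|a\|^2}{2v}-u'a-\frac{(u'a)^2}{2q}\Big). \tag{9}$$

*Step 2: counting stable points.* Call $(u,s,q,a)$ *$\vartheta$-stable* if

$$(1+\vartheta)\|\tilde u-u\|^2-2a'(\tilde u-u)-(q/s)(\tilde s-s)\ge0\qquad\text{for all }(\tilde u,\tilde s)\in\mathcal F.$$

Equivalently, $(u,s)$ minimizes $(1+\vartheta)\|\tilde u\|^2-2b'\tilde u-t\tilde s$ over $\mathcal F$, where $b=a+(1+\vartheta)u$ and $t=q/s$. We claim that, for $0\le\vartheta\le6$,

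$$\sum_{(u,s)\in\mathcal F}\mathbb P\big((u,s,q(u),a(u))\text{ is regular and }\vartheta\text{-stable}\big)\le e^{C(m^2/n+\vartheta m)}. \tag{10}$$

For a regular tuple, the inequalities $\ln(1+x)\ge x-x^2/2$ and $-\ln v\le1/v-1$ give

$$\tau^{-(n-1)}\le e^{-\|u\|^2/2+Cm^2/n},$$

$$v^{-p/2}e^{-\|a\|^2/(2v)}\le e^{-\|a\|^2/2+(1/v-1)(p-\|a\|^2)/2}\le e^{-\|a\|^2/2+Cm^2/n}.$$

We also have $\chi\le C/\sqrt n$, and $\|b\|^2-\|a+u\|^2=2\vartheta u'(a+u)+\vartheta^2\|u\|^2\le C\vartheta d$. With $\phi$ the standard Gaussian density on $\mathbb R^p$, (9) yields

$$f_u(q,a)\le Cn^{-1/2}\phi(b)\,e^{C(m^2/n+\vartheta m)}.$$

In each term of (10), change variables from $(q,a)$ to $(t,b)$. The Jacobian is $s\le1$. For each $t>0$ and almost every $b$, the minimizer that defines stability is unique. The domains of integration of different terms are therefore disjoint up to null sets. All of them lie in $\{|t-n|\le Cm\}$. Since $m/\sqrt n\ge1$, the resulting factor $Cm/\sqrt n$ is absorbed in the exponential. This proves (10).

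We use (10) as follows. Suppose that for each fixed $(u,s)$ some event has conditional probability at most $\pi_0$, given any regular and $\vartheta$-stable value of the tuple. Then the probability that the optimal tuple is regular and $\vartheta$-stable, and that its event occurs, is at most $\pi_0e^{C(m^2/n+\vartheta m)}$.

*Step 3: the optimum is stable.* Let $\vartheta_0=K_0m/n$. By (4) and $G\preceq4I$, the optimal tuple is $3$-stable. If it is not $\vartheta_0$-stable, then it is $2\vartheta$-stable but not $\vartheta$-stable for some $\vartheta=2^i\vartheta_0<3$ with $i\ge0$.

A tuple that is not $\vartheta$-stable determines a violating direction $x\in\mathcal U$. By (4), the tuple can be optimal only if $x'Gx>1+\vartheta$. For a regular tuple, (8) shows that $x'Gx$ is conditionally dominated by $Cd/n+\chi^2_{n-1}/n$. For large $K_0$, the conditional probability of optimality is thus at most $e^{-c_1n\vartheta^2}$, with $c_1>0$ absolute. By Step 2, the total probability of these cases is at most

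$$\sum_{i\ge0}\exp\Big(\frac{m^2}{n}\big(C+C2^{i+1}K_0-c_14^iK_0^2\big)\Big).$$

This is arbitrarily small for large $K_0$. Fix such a $K_0$, and let $K\ge K_0$. The optimum is then $\theta$-stable, which is the first inequality of (7).

*Step 4: the bilinear bound.* By (4), the function $V$ and the set $T_V$ are determined by the optimal tuple, without further reference to $G$. Define them by the same formulas for every regular $\vartheta_0$-stable tuple. Then $\operatorname{rad}(T_V)\le\theta^{-1/2}$, and so $w(T_V)\le\sqrt{d/\theta}$. Let

$$\omega_0=\sup_{x,\tilde x\in T_V}|x'E\tilde x|<\infty.$$

By (8),

$$E=\frac{aa'}q+\Big(\frac{n-1}nM-I\Big)+\frac1nM^{1/2}\big(Z'Z-(n-1)I\big)M^{1/2}.$$

By regularity, the first two terms contribute at most $Cm/(n\theta)$ to $\omega_0$.

For the third term, apply (G5) to the set $M^{1/2}(T_V\pm T_V)$, with deviation parameter $C_2m/\sqrt n$. Choose $C_2$ large enough that the failure probability $e^{-C_2^2m^2/n}$ outweighs (10) for $\vartheta=\vartheta_0$. The deviation in (G5) is at most $C(w(T_V)+m/\sqrt{n\theta})$, which in turn is at most $C\sqrt{n/\theta}$. Squaring and polarizing, we obtain at the optimum, with high probability,

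$$\omega_0\le C\Big(\frac{w(T_V)}{\sqrt{n\theta}}+\frac m{n\theta}\Big),$$

where $C$ does not depend on $K$.

Now $D\le V+\Delta'E\Delta\le(1+\omega_0)V$, so $T_V\subseteq\sqrt{1+\omega_0}\,T_D$. Lemma 2 and $n\theta=Km$ give

$$\omega_0\le C\Big(\sqrt{(1+\omega_0)/K}+1/K\Big).$$

For large $K$, this forces $\omega_0\le\omega$.

*Step 5: general $\mathcal F$.* Take increasing finite subsets of $\mathcal F$ with dense union, all containing the point in item 2 of Assumption 1. Each satisfies Assumption 1 with the same $d$. Since $\mathbb P(\limsup B_i)\ge\limsup\mathbb P(B_i)$ for any events $B_i$, with high probability (7) holds for infinitely many of these subsets. Their optima are bounded, and every limit point is optimal for $\mathcal F$. By Lemma 2 they converge to $(u^*,s^*)$. Continuity and density now give (7) on $\mathcal F$. $\square$

### 3.4. Convergence

*Proof of Proposition 1.* Fix data satisfying Lemmas 1–3, with total failure probability at most $\delta/2$. By (7),

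$$D\le h-t^*=D/s\le2V,\qquad w(T_V)\le C\sqrt d. \tag{11}$$

Let $P=Q^{-1/2}HQ^{-1/2}-I$, so that $2\theta I\preceq P\preceq3\theta I$. We show that the algorithm maintains the invariant that *$\mathcal L$ contains a point with $V\le\Gamma$*.

*Initialization.* The least squares solution satisfies $\|\hat u\|\le4\|\epsilon\|$. The first point of $\mathcal L$ is its projection onto the feasible region in the norm of $I+P$. By item 2 of Assumption 1, this point has $\|u\|^2\le Cn$. Hence $V\le q(u)+3\|\Delta\|^2\le Cn\le C_0R$ for large $C_0$.

*One call.* Let $(\bar u,\bar s)\in\mathcal L$ have $\bar V\le\Gamma$, and let $\bar t$ be its value. Since $a(\bar u)=a^*-G\bar\Delta$, the objective in step 3(a) equals, up to a constant,

$$D-\Delta'E\Delta+\Delta'P\Delta+2\bar\Delta'E\Delta-2(P\bar\Delta+\zeta)'\Delta-(\bar t-t^*)(s-s^*),$$

where $\zeta\sim\mathcal N(0,\alpha^2\Gamma(I+P)/d)$. This expression vanishes at $(u^*,s^*)$, so it is nonpositive at the candidate returned. By (7) and (11), that candidate satisfies

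$$V\le2\omega\sqrt{\Gamma V}+2\|P\bar\Delta+\zeta\|_{T_V}\sqrt V+2\Gamma d/n. \tag{12}$$

By (G1) and (11), we can fix $\alpha$ so small that $\|\zeta\|_{T_V}\le\omega\sqrt\Gamma$ with probability at least $1/2$. Moreover, $\|P\bar\Delta\|^2\le9\theta^2\|\bar\Delta\|^2\le9\theta\Gamma$. Thus (G4) gives

$$\mathbb P\big(\|P\bar\Delta+\zeta\|_{T_V}\le\omega\sqrt\Gamma\big)\ge\tfrac12e^{-5\theta d/\alpha^2}.$$

On this event, and since $2d/n\le\omega^2$, (12) gives $V\le4\omega\sqrt{\Gamma V}+\omega^2\Gamma$. Hence $V\le25\omega^2\Gamma=\Gamma/1600$. Call such a candidate *good*. By the choice of $N$, a round produces a good candidate with probability at least $1-\delta/(2J)$.

*One round.* A good candidate has $h-t^*\le\Gamma/800$, so it survives step 3(b). Every survivor has $D\le\Gamma/800+\Gamma/100\le\Gamma/50$.

By maximality in step 3(c), some member of the new list is within distance $\sqrt{\Gamma/\theta}/10$ of the good candidate. That member has $\theta\|\Delta\|^2\le(1/10+1/40)^2\Gamma=\Gamma/64$. Therefore

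$$V\le\Gamma/50+\omega V+\Gamma/32,$$

so $V\le\Gamma/16$ and the invariant is restored.

The vectors $\Delta$ of the new list lie in $\sqrt\Gamma\,T_D$. Their pairwise squared distances are at least $\Gamma/(400\theta)$, because $I+P\preceq4I$. By (G3) and Lemma 2, $|\mathcal L|\le e^{C\theta d}$.

*Termination.* All rounds succeed with probability at least $1-\delta/2$. The output then satisfies $h-t^*\le2\cdot16^{-J}C_0R\le\eta t^*$, since $t^*\ge R$. The number of calls is at most $1+JNe^{C\theta d}$, which gives the stated bound. Finally, for $\theta=Km/n$ we have $\theta d\le K(1+2d^2/n)$. $\square$

## 4. Lower bound

Algorithm 1 learns about $\mathcal F$ only through (3). We now show that its exponent is optimal, up to a constant factor, among all methods with this property. Ties in (3) are broken lexicographically.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following holds. Consider a Gaussian design with $\Sigma=I$, $\beta^0=0$, $\sigma=1$ and $C\sqrt{n\ln n}\le p\le n/2$, where $n\ge C$. Take any randomized algorithm that knows $X$ and $y$ and accesses $\mathcal F$ through at most $e^{cp^2/n}$ subproblems (3), each with $H$ a positive multiple of $\Sigma$. Then there is a finite set $\mathcal F$, satisfying Assumption 1 with $d=p$, on which the algorithm reaches gap $n^{-2}$ with probability at most $1/10$.*

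*Proof.* We use the coordinates of Section 3.1. Let $\mu$ be Lebesgue measure, scaled so that a ball of radius $\sqrt p/2$ has mass one. Let $\Pi$ be a Poisson process with intensity $\mu$ on the ball $B(0,n)$, independent of the data, and let $\mathcal F=\Pi\times\{1\}$. Assumption 1 fails with probability $e^{-2^p}$. By averaging, it suffices to show that the success probability on this random set tends to zero as $n\to\infty$.

A call to (3) returns the point of $\Pi$ nearest to a center chosen by the algorithm. At the cost of one extra call, we may assume that a feasible output has been returned by some call. Let $N$ bound the total number of calls.

*The data.* With probability $1-o(1)$,

$$I/16\preceq G\preceq4I,\qquad\|\epsilon\|^2\le2n,\qquad\sum_{i\ne j}G_{ij}^2\ge\frac{p^2}{100n}.$$

For the last bound, split the columns of $A$ into halves $A_1$ and $A_2$. Given $A_1$ with $A_1'A_1\succeq I/16$, the quantity $\|A_1'A_2\|_F^2$ dominates $\chi^2_{\lfloor p^2/4\rfloor}/(16n)$. Fix such data, and fix the algorithm's random choices.

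*Where the solutions lie.* We have $q(u)=R+(u-\hat u)'G(u-\hat u)$. The ellipsoid

$$\mathcal E_x=\{u:(u-\hat u)'G(u-\hat u)\le\varrho_x\},\qquad\varrho_x=\tfrac p4(\det G)^{1/p}x^{2/p},$$

has mass $x$. For $1\le x\le n$ we have $p/64\le\varrho_x\le2p$ and $\mathcal E_x\subseteq B(0,10\sqrt n)$.

With probability $1-e^{-\sqrt n}$, the set $\Pi$ meets $\mathcal E_{\sqrt n}$, and then $t^*\le3n$. Since $\varrho_n-\varrho_{\sqrt n}\ge(\ln n)/64\ge3/n$, every solution with gap $n^{-2}$ then lies in $\mathcal E_n$.

*Empty balls.* Let $r_0$ be the radius of a ball of mass $n^2$, and let $r_1=(1+1/p)r_0\le2\sqrt p$. A ball of radius $r_1$ has mass at most $en^2$. Let $\mathcal H$ be the event that some open ball of radius $r_1$ inside $B(0,n)$ contains no point of $\Pi$.

The ball $B(0,n)$ has an $(r_0/p)$-net with at most $n^{2p}$ points. On $\mathcal H$, the open ball of radius $r_0$ around one of these points lies in $B(0,n)$ and is empty. Thus $\mathbb P(\mathcal H)\le n^{2p}e^{-n^2}$.

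*Which points are returned.* Add a fixed point $u\in\mathcal E_n$ to $\Pi$. Until $u$ is returned, the run on $\Pi\cup\{u\}$ coincides with the run on $\Pi$. So $u$ can be returned only if some center $x_i$ of the run on $\Pi$ satisfies $\|u-x_i\|\le\operatorname{dist}(x_i,\Pi)$.

Outside $\mathcal H$, this forces $\|u-x_i\|\le r_1$. Otherwise the empty ball around $x_i$ would contain an open ball of radius $r_1$ with $u$ on its boundary, and that ball lies in $B(0,n)$.

The Mecke formula (Last and Penrose 2017, Theorem 4.1) states that $\mathbb E\sum_{u\in\Pi}F(u,\Pi)=\int_{B(0,n)}\mathbb EF(u,\Pi\cup\{u\})\,d\mu(u)$ for $F\ge0$. The expected number of points of $\mathcal E_n$ that are returned is therefore at most

$$n\,\mathbb P(\mathcal H)+N\sup_x\mu\big(\mathcal E_n\cap B(x,r_1)\big). \tag{13}$$

*An ellipsoid and a ball.* Averaging the two quadratic inequalities shows that $\mathcal E_n\cap B(x,r_1)$ lies in a translate of $\{u:u'(G/\varrho_n+I/r_1^2)u\le2\}$. Let $\lambda_i$ be the eigenvalues of $G$, and let $\lambda=\varrho_n/r_1^2$. Comparing determinants gives

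$$\mu\big(\mathcal E_n\cap B(x,r_1)\big)\le\sqrt{en^3}\,\prod_{i=1}^p\cosh\Big(\tfrac12\ln\frac{\lambda_i}{\lambda}\Big)^{-1/2}.$$

As a function of $\lambda>0$, the product is largest at a point of $[1/16,4]$. On that interval, $\ln\cosh(\tfrac12\ln(\lambda_i/\lambda))\ge c_2(\lambda_i-\lambda)^2$ for an absolute $c_2>0$. Also,

$$\sum_i(\lambda_i-\lambda)^2=\|G-\lambda I\|_F^2\ge\frac{p^2}{100n}.$$

Hence (13) is at most $o(1)+N\sqrt{en^3}\,e^{-c_2p^2/(200n)}$. This tends to zero when $c$ is small and $C$ is large. $\square$

**Remark 1.** Proposition 2 uses general side constraints that are hidden from the algorithm. It shows that Proposition 1 cannot be improved in its stated generality. It is not a hardness result for the unconstrained problem (1).

## 5. Autocorrelated designs

**Instances.** We return to problem (1) with a Gaussian design and $\Sigma_{ij}=\rho^{|i-j|}$, for a fixed $\rho\in(-1,1)$. The condition number $\kappa$ of $\Sigma$ is at most $(1+|\rho|)^2/(1-|\rho|)^2$.

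**Methods.** For a support $S=\{i_1<\dots<i_j\}$, minimizing (3) over $\beta_S$ gives $-b_S'H_{SS}^{-1}b_S-tg(j)$. By the Markov property,

$$b_S'\Sigma_{SS}^{-1}b_S=b_{i_1}^2+\sum_{l=2}^j\frac{(b_{i_l}-\rho^{i_l-i_{l-1}}b_{i_{l-1}})^2}{1-\rho^{2(i_l-i_{l-1})}}.$$

When $H$ is a multiple of $\Sigma$, dynamic programming over the last index and the cardinality therefore solves (3) in $O(p^3)$ operations. This is the known recursion mentioned in Section 1. It also accommodates a constraint $1'z\le k$.

**Results.** Proposition 1 now yields the exact best subset.

**Corollary 1.** *Fix $\delta\in(0,1)$. For large $n$, the optimal subset of (1) can be found with probability at least $1-\delta$, in a number of arithmetic operations polynomial in $n$, in each of the following cases:*

1. *the criterion is MSE, AIC or AICc, $p=O(\sqrt{n\ln n})$, and $\beta^0$ is arbitrary;*
2. *the criterion is BIC, $p+1\le n/\ln n$, and $\beta^0$ has $k_0\le\sqrt n/(\ln n)^{3/2}$ nonzero entries, of arbitrary sizes.*

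*Proof.* In case 1, take $d=5p$.

In case 2, we first bound the size of the optimal subset $S^*$. Let $\lambda=\ln n$, let $S_0$ be the support of $\beta^0$, and write RSS for the residual sum of squares. If $|S^*\setminus S_0|=j$, then optimality gives

$$\mathrm{RSS}(S^*\cup S_0)/\mathrm{RSS}(S_0)\le e^{-\lambda(j-k_0)/n}.$$

For a fixed set of $j$ added regressors, this ratio is a product of $j$ independent $\mathrm{Beta}(a,1/2)$ variables, each with $(n-p)/2\le a\le n/2$. Let $x=n/2-n/\lambda$. Using $\sqrt{v-1/2}\le\Gamma(v+1/2)/\Gamma(v)\le\sqrt v$ for the gamma function, the moment of order $-x$ of each factor is at most $\sqrt{a/(a-x-1/2)}\le\sqrt\lambda$. Markov's inequality and a union bound give

$$\mathbb P(|S^*\setminus S_0|=j)\le\binom pj\lambda^{j/2}e^{-(\lambda/2-1)(j-k_0)}\le e^{\sqrt{n/\lambda}/2}\Big(\frac{e^2\sqrt{n/\lambda}}{j}\Big)^j.$$

The sum over $j\ge e^3\sqrt{n/\lambda}$ tends to zero. We may therefore add the constraint $1'z\le22\sqrt{n/\lambda}$. Assumption 1 then holds with $d=O(\sqrt{n\ln n})$.

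In both cases $d^2/n=O(\ln n)$, so Proposition 1 gives gap $\eta=1/(\kappa n^3)$ in polynomial time. Let $S$ be the subset returned. Since $t^*\le2n$, we have $D\le2\eta n$, and Lemma 2 gives $\|\Delta\|^2\le Cd/(\kappa n^2)$.

On the feasible range, all four criteria satisfy $g(j-1)-g(j)\ge1/(2n)$. Also, $t^*\ge n/4$. Deleting $i\in S^*$ cannot improve the optimum, so $(\beta_i^*)^2(X'X)_{ii}/\sigma^2\ge1/8$. Since $X'X\preceq4Q$, having $i\notin S$ would imply $\|\Delta\|^2\ge1/(32\kappa)$, a contradiction. Thus $S\supseteq S^*$.

If the inclusion were strict, (4) would give $D\ge1/8-C\sqrt d\,\|\Delta\|\ge1/8-Cd/n$. This is again a contradiction, so $S=S^*$. $\square$

**Remark 2.** The value of $\rho$ need not be known. Run the algorithm, with its call budget, for $H=(1+5\theta/2)n\Sigma(\tilde\rho)$ and each $\tilde\rho$ in a grid of mesh $1/n$, and keep the best output. Since $\theta\ge K/\sqrt n$, one of these matrices satisfies the hypothesis of Proposition 1 for large $n$.

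## 6. Conclusion

The Newton method for best subset selection does not need the Gram matrix in its subproblems. For Gaussian designs the population covariance can replace it, at a price that is exponential in $p^2/n$. For general feasible regions this price is unavoidable. Any algorithm for a structured covariance matrix thus extends to dense sample problems with $p=O(\sqrt{n\ln n})$.

The results are theoretical. The constants, including the degree of the polynomial in Corollary 1, are large and depend on $\delta$, and we have not tested the method computationally. Unlike branch-and-bound, it does not return a certificate of optimality. Whether certificates can be obtained at the same price for general $\Sigma$, and whether the fixed-design exponent $\theta d$ is tight, are not settled here.
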